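# Near-linear, near-quadratic or exponential: the communication complexity of constraint satisfaction over a fixed finite domain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constraint satisfaction problems on $n$ variables whose constraints have unbounded arity, are closed under the operations of a fixed finite idempotent algebra, and are hidden in oracles. Every oracle answers arbitrary yes/no questions about its own constraint. We count questions, not computation time. For two constraints this is the two-party communication complexity, and we determine it up to logarithmic factors for every Taylor algebra: it is near-linear in $n$ if the algebra has bounded width, and near-quadratic otherwise. For all remaining algebras it is exponential.

The main tool is a hull theorem, which compares a constraint with its binary projections and with certain subgroups of powers of a fixed finite group. We give applications to (1) the size of minimal infeasible systems and (2) homomorphisms from a digraph that is split between two parties.

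*Keywords:* Constraint satisfaction; Oracle algorithm; Communication complexity; Taylor algebra; Bounded width; Helly number; Graph homomorphism

## 1. Introduction

Fix a finite set $A$ with at least two elements and an algebra $\mathbf A$ on $A$. All operations of $\mathbf A$ are assumed to be *idempotent*, that is, $f(a,\ldots,a)=a$. A *subuniverse* is a subset that is closed under the operations, which act coordinatewise on tuples. An instance of our problem consists of

- variables $x_1,\ldots,x_n$ with values in $A$;
- constraints $R_1,\ldots,R_m$, each of which is a subuniverse of $\mathbf A^n$;
- for every $k$, an oracle that knows only $R_k$ and answers any yes/no question about it.

The instance is *feasible* if $R_1\cap\cdots\cap R_m\neq\emptyset$. We ask how many questions are needed to decide feasibility. Computation between questions is free. For $m=2$ this is the usual model of two-party communication.

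A *factor* of $\mathbf A$ is a homomorphic image of a subalgebra that has at least two elements. The algebra $\mathbf A$ is a *Taylor algebra* if it has no factor in which all operations are projections. It has *bounded width* if it has no factor in which all operations have the form $\alpha_1x_1+\cdots+\alpha_rx_r$, where the $\alpha_l$ are endomorphisms of an abelian group on that factor. Bounded width implies Taylor.

For explicitly listed constraints, the Taylor algebras form the tractable side of the dichotomy of Bulatov [6] and Zhuk [21]. Bounded width characterizes solvability by local consistency [2]. Our main result shows that the same two borderlines govern the oracle problem, and that only three growth rates occur.

**Theorem 1** (Trichotomy)**.** *Let $\mathbf A$ be a fixed finite idempotent algebra with at least two elements.*

(T1) *If $\mathbf A$ has bounded width, then $O(n\log^2 n+mn\log n)$ questions suffice. For $m=2$, $\Omega(n)$ questions are necessary.*

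(T2) *If $\mathbf A$ is a Taylor algebra, then $O(n^2\log n+mn)$ questions suffice, even for finding a solution. If $\mathbf A$ does not have bounded width, then for $m=2$, $\Omega(n^2)$ questions are necessary.*

(T3) *If $\mathbf A$ is not a Taylor algebra, then for $m=2$, $\Omega(2^n)$ questions are necessary.*

*The algorithms are deterministic. The lower bounds also hold for randomized algorithms with bounded error. The hidden constants depend on $\mathbf A$.*

The main contribution is the upper bound in (T2). Its exponent is $2$ for every Taylor algebra, however large the domain. We make no claim on running time, and the constant in this bound grows very quickly with $|A|$.

Our starting point is a note of Woeginger [20]. He treats monotone constraints, a subclass of the min-closed constraints of Jeavons and Cooper [13], and solves them through evaluation oracles. His algorithm needs a number of rounds linear in the total domain size, and he shows that this is essentially optimal. He stresses that algorithms for listed constraints need not carry over to oracles. We ask the same question for all closure properties, with the strongest possible oracles.

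Succinctly given constraints were studied by Chen and Grohe [8]. Constraints given by automata have been treated for the Boolean domain, for near-unanimity operations, and for algebras with few subpowers [7,15]. In the last case an oracle can simply send a compact representation [12]. Its size is polynomial in $n$, with an exponent that depends on the algebra. The algorithms in [6,21] work with listed constraints, and their exponents depend on the algebra too. A recent preprint [23] solves all tractable finite-domain problems by combining singleton arc consistency with a level of an affine hierarchy. Our hull is similar in spirit, since it combines a case distinction on one variable with a linear relaxation. We know of no published bound for our problem whose exponent is the same for all Taylor algebras.

**Example 2.** Let $A=\{0,1\}^2$, and write $x_j=(y_j,z_j)$. Let the only operation be ternary, acting as the minimum on the $y$-parts and as the sum modulo $2$ on the $z$-parts. Every Horn formula in the $y_j$ is a constraint. So is every conjunction of conditions

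$$\text{if } y_j=1 \text{ for all } j\in I, \text{ then } \sum_{j\in J}z_j\equiv b \pmod 2 .$$

There are doubly exponentially many constraints, so an oracle cannot describe its own with polynomially many bits. The algebra is Taylor and does not have bounded width. Hence two such constraints can be tested with $O(n^2\log n)$ questions, and $\Omega(n^2)$ are needed.

*Organization of the paper:* Section 2 proves the upper bound in (T1). Section 3 derives the upper bound in (T2) from a hull theorem, which is proved in Section 4. Section 5 contains the lower bounds. Sections 6 and 7 give the two applications.

## 2. Positive results: bounded width

We write $\mathrm{pr}_J$ for the projection onto a set $J$ of coordinates. A *literal* $(j,\Lambda)$ is the statement "$x_j\in\Lambda$", where $\Lambda\subseteq A$. There are $N=2^{|A|}n$ literals. A message of $b$ bits is obtained from an oracle by asking $b$ questions.

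The algorithm maintains a preorder $\preccurlyeq$ on the literals, where $u\preccurlyeq v$ records that $u$ implies $v$ on all solutions. Let $R_k'$ be the set of tuples of $R_k$ that obey all recorded implications. It need not be a subuniverse.

Let $P$ be the poset of equivalence classes of $\preccurlyeq$. Its *order polytope* consists of the order-preserving maps $P\to[0,1]$. Sort the classes by the coordinates of the centroid of this polytope, breaking ties by a fixed rule. This gives a linear extension of $P$. Let $\mu(u)$ be the position of the class of $u$. The algorithm is shown in Fig. 1.

```
1  Let ≼ be the equality relation
2  Compute μ from ≼
3  Ask each oracle k whether there are literals u, v with μ(u) > μ(v)
       such that u implies v on R'_k
4  If some oracle says yes, then obtain one such pair,
       add u ≼ v, close ≼ transitively, and go to line 2
5  If all R'_k are nonempty then output 'Feasible' else output 'Infeasible'
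```

Fig. 1. The algorithm for algebras of bounded width.

The consistency condition reached in line 5 is a form of the weak Prague condition of Barto and Kozik [3]; see also [5]. The use of the centroid comes from Kahn and Linial [14]. Cutting planes have been used in communication protocols before, for instance in [4].

**Lemma 3.** *Line 3 is executed $O(n\log n)$ times.*

**Proof.** Let $e(P)\leqslant N!$ be the number of linear extensions of $P$. The order polytope has volume $e(P)/|P|!$. Consider a pair $u,v$ that is added in line 4.

If $v\preccurlyeq u$ already holds, then the interval between the two classes is contracted. This happens fewer than $N$ times. It does not increase $e(P)$, because expanding the new class in a fixed order maps the new linear extensions injectively to old ones.

Otherwise the two classes are incomparable. The new inequality removes a half-space whose closure contains the centroid. By Grünbaum's theorem [9], this half-space holds at least a fraction $1/\mathrm e$ of the volume. So $e(P)$ shrinks by a constant factor, which can happen only $O(\log N!)$ times. □

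Suppose that $\mathrm{pr}_jR_k=D_j\neq\emptyset$ for all $j$ and $k$. A *move* $(j,k,l)$ sends $\Lambda\subseteq D_j$ to $\{x_l: x\in R_k,\ x_j\in\Lambda\}$. A *pattern* $p$ is a sequence of consecutive moves, and $\Lambda+p$ is the result of applying them to $\Lambda$. Sums of patterns denote concatenation.

**Proposition 4** (Kozik [17])**.** *Let $\mathbf A$ have bounded width, and consider an instance with common nonempty projections $D_j$. Suppose that for every $j$, every $a\in D_j$, and all patterns $p,q$ from $j$ to $j$, there is an $h\geqslant0$ with $a\in\{a\}+h(p+q)+p$. Then the instance is feasible.*

**Lemma 5.** *If $\mathbf A$ has bounded width, then the algorithm in Fig.* 1 *answers correctly.*

**Proof.** By induction, every solution obeys all recorded implications and thus lies in every $R_k'$. So the answer 'Infeasible' is correct.

Suppose that all $R_k'$ are nonempty in line 5. The literals $(j,A)$ and $(j,\mathrm{pr}_jR_k')$ imply each other on $R_k'$, so they lie in the same class. Hence $\mathrm{pr}_jR_l'\subseteq\mathrm{pr}_jR_k'$ for all $l$, and $D_j=\mathrm{pr}_jR'_k$ is independent of $k$. Distinct subsets of $D_j$ give literals in distinct classes.

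Use moves in the relations $R_k'$. Start from $\{a\}$ and follow $p+q$ repeatedly. No move decreases $\mu$, so eventually all literals visited lie in one class. Hence there is a nonempty set $\Lambda$ with

$$\{a\}+h(p+q)=\Lambda=\Lambda+p\qquad\text{for all large }h.$$

Take a path from $a$ to an element of $\Lambda$ along $h(p+q)$. The literals obtained by following this pattern from $\Lambda$ all lie in one class. So each tuple that witnesses a move of the path gives the same truth value to the two literals of that move. The last literal is true on the path, and therefore so is the first. Thus $a\in\Lambda$, and $a\in\{a\}+h(p+q)+p$ for all large $h$.

Finally, replace each $R_k'$ by the subuniverse it generates, which lies in $R_k$. The projections become the subuniverses generated by the $D_j$. For large $h$, the binary relation defined by the pattern $h(p+q)+p$ is now a subuniverse containing $(a,a)$ for all $a\in D_j$. It therefore contains $(a,a)$ for all $a$ in the new projection. Proposition 4 yields a solution. □

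One execution of lines 3–4 costs $m+O(\log n)$ questions. Lemmas 3 and 5 therefore prove the upper bound in (T1).

## 3. Positive results: Taylor algebras

Let $\mathbf A$ be a Taylor algebra. By Barto and Kozik [1], it has a *cyclic* term operation $c$ of some arity $r\geqslant2$, that is,

$$c(x_1,x_2,\ldots,x_r)=c(x_2,\ldots,x_r,x_1).$$

Let $C\subseteq B$ be nonempty subuniverses. We say that $C$ *absorbs* $B$ if some term operation takes a value in $C$ whenever one argument is in $B$ and all others are in $C$. If the term is binary, then $C$ is *binary absorbing*. We call $C$ an *ideal* of $B$ if $c$ takes a value in $C$ whenever one argument is in $C$ and all others are in $B$. Every ideal is binary absorbing, by the term $c(x,y,\ldots,y)$. The next lemma is a simple form of a known property of minimal Taylor algebras; see [5].

**Lemma 6.** *The operation $c$ can be chosen so that, in the algebra $(A;c)$, every binary absorbing subuniverse of a subuniverse $B$ is an ideal of $B$.*

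**Proof.** Among the cyclic term operations of arity $r$, choose $c$ with the largest number of pairs $(B,C)$ such that $B$ is closed under $c$ and $C$ is an ideal of $B$. Let $C$ absorb $B$ by a binary term $f$ of $(A;c)$. Put $g=f(x_1,f(x_2,\ldots,f(x_{r-1},x_r)\ldots))$, and obtain $c'$ by applying $c$ to the $r$ cyclic shifts of $g$.

Then $c'$ is cyclic, and $C$ is an ideal of $B$ for $c'$. Every variable occurs in the expression of $c'$ in terms of $c$, so every ideal for $c$ remains an ideal for $c'$. By maximality, $C$ was already an ideal for $c$. □

In this section and the next, $c$ is the only basic operation. The constraints remain subuniverses.

We now embed $A$ into a finite group. Embeddings of this kind were used for sparsification by Lagerkvist and Wahlström [18]. Let $\Phi$ be the set of all maps from $A$ to the symmetric group $\mathrm{Sym}(A)$, and put

$$G=\mathrm{Sym}(A)^{\Phi},\qquad \iota(a)=(\varphi(a))_{\varphi\in\Phi}.$$

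We apply $\iota$ coordinatewise to tuples. For $X\subseteq A^W$, let $\langle X\rangle$ be the subgroup of $G^W$ generated by $\iota(X)$, and put

$$\Gamma(X)=\{s\in A^W:\iota(s)\in\langle X\rangle\}.$$

Then $\Gamma$ is a closure operator, and $\mathrm{pr}_J\Gamma(X)\subseteq\Gamma(\mathrm{pr}_JX)$. If $f$ acts on each coordinate $j$ by a map $f_j:A\to A$, then

$$f(\Gamma(X))\subseteq\Gamma(f(X)). \tag{1}$$

Indeed, $\varphi\circ f_j\in\Phi$ for all $\varphi\in\Phi$. So a group word that expresses $\iota(s)$ in terms of $\iota(X)$ also expresses $\iota(f(s))$ in terms of $\iota(f(X))$.

Let $R$ be a nonempty subuniverse of $A^n$, and let $\eta_j$ be the kernel of $\mathrm{pr}_j$ on $R$. For a congruence $\tau$ of $R$, put $W(\tau)=\{j:\eta_j\subseteq\tau\}$. A *cell* of $R$ is a pair $(W,X)$, where $W=W(\tau)\neq\emptyset$ and $X$ is a class of $\tau$. By idempotence, $X$ is a subuniverse. Writing $X_j=\mathrm{pr}_jX$, we have

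$$X=\{x\in R: x_j\in X_j\}\qquad\text{for every }j\in W. \tag{2}$$

The *hull* $H(R)$ consists of all $s\in A^n$ with the following two properties.

(H1) $(s_j,s_l)\in\mathrm{pr}_{j,l}R$ for all $j,l$, including $j=l$.

(H2) If $(W,X)$ is a cell and $s_j\in X_j$ for some $j\in W$, then $\mathrm{pr}_Ws\in\Gamma(\mathrm{pr}_WX)$.

By (H1) and (2), "some $j\in W$" may be replaced by "all $j\in W$". Clearly $R\subseteq H(R)$.

**Lemma 7.** *The hull $H(R)$ is a subuniverse.*

**Proof.** Let $s^1,\ldots,s^r\in H(R)$ and $s=c(s^1,\ldots,s^r)$. Property (H1) is clear. Fix $\tau$ with $W=W(\tau)\ne\emptyset$. Let $X^l$ be the class selected by $s^l$ in (H2). The class $X$ that contains $c(X^1,\ldots,X^r)$ is the one selected by $s$. Project everything onto $W$. We claim that for $l=0,\ldots,r$,

$$c(s^1,\ldots,s^l,x^{l+1},\ldots,x^r)\in\Gamma(X)\qquad\text{whenever } x^h\in X^h \text{ for all } h>l.$$

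This holds for $l=0$. To pass from $l-1$ to $l$, regard the expression as a function $f$ of its $l$th argument. Then $f(X^l)\subseteq\Gamma(X)$ and $s^l\in\Gamma(X^l)$, so (1) gives $f(s^l)\in\Gamma(X)$. The case $l=r$ is (H2). □

The hull can be much larger than $R$; it forgets most Horn clauses, for instance. The following theorem shows that it still retains enough.

**Theorem 8** (Hull theorem)**.** *Every nonempty subuniverse $S$ of $(A;c)^n$ contains a tuple $t$ with the following property. If $R$ is a subuniverse with $S\subseteq H(R)$ and $\mathrm{pr}_jR=\mathrm{pr}_jS$ for all $j$, then $t\in R$.*

We prove Theorem 8 in Section 4. Our algorithm maintains the following *record* of facts about all solutions $x$.

- Subuniverses $D_j$ with $x_j\in D_j$. Initially $D_j=A$.
- A list of forbidden pairs $(x_j,x_l)\neq(a,b)$. Initially it is empty.
- A partition of the literals into classes, such that all literals of a class have the same truth value on $x$. Initially the classes are singletons.
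- For each class $Z$, a subgroup $K_Z$ of $G^Z$. If the literals in $Z$ are true on $x$, then $(\iota(x_j))_{(j,\Lambda)\in Z}\in K_Z$. Initially $K_Z=G$.

When classes $Z$ and $Z'$ are merged, the new class receives the group $K_Z\times K_{Z'}$. The algorithm is shown in Fig. 2. The oracle carries out lines 4–7 itself and reports only the changes to the record.

```
1  For k = 1 to m do
2      Let R := R_k ∩ (D_1 × ... × D_n)
3      If R is empty then output 'Infeasible' and stop
4      Forbid every pair that does not occur in R
5      For every cell (W,X) of R do
6          Merge the literals (j,X_j), j ∈ W, into one class Z
7          Keep in K_Z only the elements whose projection
               onto these literals lies in <pr_W X>
8  Let S be the subuniverse generated by all tuples that obey the record
9  If S is empty then output 'Infeasible' and stop
10 If pr_j S = D_j for all j then output the tuple t of Theorem 8 and stop
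11 Set D_j := pr_j S for all j, and go to line 1
```

Fig. 2. The algorithm for Taylor algebras.

**Lemma 9.** *The algorithm in Fig.* 2 *answers correctly.*

**Proof.** Every solution obeys the record throughout. For lines 6–7 this follows from (2), and for lines 4 and 11 it is immediate. So the answer 'Infeasible' is correct.

After lines 4–7 have been executed for $R$, every tuple that obeys the record lies in $H(R)$. Later changes only strengthen the record. By Lemma 7, in line 8 we have $S\subseteq H(R)$ for each of the $m$ relations $R$ of this round. If the test in line 10 succeeds, then (H1) gives $D_j=\mathrm{pr}_jS\subseteq\mathrm{pr}_jR\subseteq D_j$. By Theorem 8, the tuple $t$ lies in all these relations. □

**Lemma 10.** *The changes to the record can be sent in $O(n^2)$ reports, and the algorithm in Fig.* 2 *asks $O(n^2\log n+mn)$ questions.*

**Proof.** Every round but the last shrinks a domain, so there are $O(n)$ rounds. Apart from its reports, each oracle sends $O(1)$ bits per round. Altogether there are $O(n^2)$ forbidden pairs and fewer than $N$ merges. Each of these is reported with $O(\log n)$ bits.

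Suppose that line 7 replaces $K=K_Z$ by a subgroup $K'$. Let $N_l$ be the normal subgroup of $K$ whose elements are trivial in the first $l$ coordinates. In the chain

$$K=K'N_0\supseteq K'N_1\supseteq\cdots\supseteq K'N_{|Z|}=K',$$

every index is at most $|G|$. The oracle reports the proper inclusions one at a time.

Every group in the chain has a generating set of at most $\log_2|G|^N=O(n)$ elements, which we choose by a fixed rule. A subgroup of index at most $|G|$ is specified by the action of these generators on its cosets. So one report takes $O(n)$ bits.

The product $\prod_Z|K_Z|$ starts at $|G|^N$. Merges leave it unchanged, and every subgroup report at least halves it. Hence there are $O(n)$ subgroup reports, of total length $O(n^2)$. □

Lemmas 9 and 10 prove the upper bound in (T2).

## 4. Proof of the hull theorem

For a subuniverse $Y$ of a power of $A$, a *$Y$-translation* is a map $z\mapsto c(z,y^2,\ldots,y^r)$ with $y^2,\ldots,y^r\in Y$. The first lemma explains the choice of $G$. Its use of a map of minimal range is familiar from tame congruence theory [11].

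**Lemma 11.** *Let $s\in\Gamma(Y)$, and let $s_j\in Y_j=\mathrm{pr}_jY$ for all $j$. Then some composition of $Y$-translations maps $s$ into $Y$.*

**Proof.** A composition $e$ of $Y$-translations acts by maps $e_j:Y_j\to Y_j$. Choose $e$ so that the sets $E_j=e_j(Y_j)$ have minimum total size. Fix $y\in Y$. For $a\in Y_j$, consider the map

$$\varphi_j(a):\ z\mapsto e_j(c(z,a,y_j,\ldots,y_j))$$

from $E_j$ to itself. It is the $j$th component of $e\circ T$ for some $Y$-translation $T$. Comparing $e\circ T\circ e$ with $e$ shows, by minimality, that $\varphi_j(a)$ is a permutation. Extending by identities, we regard $\varphi_j$ as an element of $\Phi$.

For $x\in Y$, the permutation $(\varphi_j(x_j))_j$ preserves the finite set $Y\cap\prod_jE_j$. Since $s\in\Gamma(Y)$, the permutation $(\varphi_j(s_j))_j$ lies in the group generated by these, and it preserves the same set. Applying it to $z=e(y)$ gives

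$$e(c(s,y,\ldots,y,z))=e(c(z,s,y,\ldots,y))\in Y. \qquad\square$$

Next we recall the part of Zhuk's structure theory [22, Section 2] that we need. Let $D$ be a finite idempotent Taylor algebra.

A relation is *$\sigma$-stable* if it is closed under replacing an entry by a $\sigma$-related one. A proper congruence $\sigma$ is *irreducible* if there is a least $\sigma$-stable subuniverse $\sigma^*$ of $D^2$ that properly contains $\sigma$. An irreducible $\sigma$ is *linear* if the following three conditions hold:

- $\sigma^*$ is a congruence;
- for some prime $p$, every $\sigma^*$-class modulo $\sigma$ carries the structure of an $\mathbb F_p$-vector space;
- the union over these classes of the relations $x_1-x_2=x_3-x_4$ is a subuniverse.

A *bridge* from a congruence $\sigma$ on $D$ to a congruence $\sigma'$ on $D'$ is a subuniverse $\delta$ of $D^2\times D'^2$ with the following properties. Its first two coordinates are $\sigma$-stable and its last two are $\sigma'$-stable. Its projections onto these pairs properly contain $\sigma$ and $\sigma'$, respectively. Finally,

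$$(a,b)\in\sigma\iff(a',b')\in\sigma'\qquad\text{for all }(a,b,a',b')\in\delta. \tag{3}$$

An absorbing subuniverse $C$ of $B$ is *central* if for no $a\in B\setminus C$ the set $(\{a\}\times C)\cup(C\times\{a\})$ generates $(a,a)$. For subuniverses $\emptyset\neq C\subsetneq B$ of $D$, we call $B\to C$ a *step* in each of the following cases.

- $C$ is binary absorbing in $B$.
- $C$ is central in $B$.
- $C$ contains a nonempty subuniverse that is both binary absorbing and central in $B$.
- There is an irreducible congruence $\sigma$ of $D$ with $B^2\subseteq\sigma^*$, the set $C$ is the intersection of $B$ with a $\sigma$-class, and $B/\sigma$ has no proper nonempty binary absorbing or central subuniverse.

A step of the last kind is *dividing*, and it is *linear* if $\sigma$ is linear. We write $B\lll D$ if a possibly empty chain of steps leads from $D$ to $B$.

**Proposition 12** (Zhuk [22, Section 2.3])**.** *The following statements hold for finite idempotent Taylor algebras.*

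(Z1) *If $B\lll D$ and $|B|>1$, then there is a step $B\to C$.*

(Z2) *Let $f:D\to D'$ be a surjective homomorphism. If $B\lll D$, then $f(B)\lll D'$. The preimage of a chain of steps that starts at $D'$ is a chain of steps of the same kinds, with the preimage congruences.*

(Z3) *Let $B\lll D$ and $Y\lll D$, let $B\to C$ be a step, and let $Y\cap C\neq\emptyset$. Then either $Y\cap C=Y\cap B$, or $Y\cap B\to Y\cap C$ is a step of the same kind, with the same congruence if it is dividing.*

(Z4) *Let $|J|\geqslant3$, and let $Y$ be a subuniverse of $\prod_{j\in J}D_j$ that projects onto every $D_j$. For each $j$, let $B_j\lll D_j$ and let $B_j\to C_j$ be a step. Suppose that $Y$ misses $\prod_jC_j$, but meets this product as soon as any one $C_j$ is replaced by $B_j$. Then all these steps are binary absorbing, or all are linear. In the second case, let $\sigma_j$ be their congruences. Then for all $i\neq j$ there is a bridge from $\sigma_i$ to $\sigma_j$ that contains $(y_i,y_i,y_j,y_j)$ for every $y\in Y$.*

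On a nontrivial vector space arising from a linear congruence, $c$ preserves $x_1-x_2=x_3-x_4$ and is therefore affine. Being cyclic and idempotent, it is the *average*

$$c(x_1,\ldots,x_r)=r^{-1}(x_1+\cdots+x_r). \tag{4}$$

The nonempty subuniverses for this operation are the affine subspaces. An affine space has no proper nonempty absorbing subuniverse, since every term is a linear combination with some nonzero scalar coefficient.

The next lemma shows that if two tuples differ in a single coordinate, then this freedom survives along chains of steps.

**Lemma 13.** *Let $Y$ be a subuniverse of $\prod_{j\in J}D_j$ that projects onto every $D_j$, and let $i\in J$. Let $C_j\lll D_j$ for $j\ne i$. Let $B\lll D_i$, and let $\omega$ be the intersection of the congruences of the dividing steps in a chain from $D_i$ to $B$, with $\omega=D_i^2$ if there are none. Let $B\to C$ be a linear step with congruence $\sigma$. Assume that*

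(a) *$Y$ meets $\prod_{j\neq i}C_j\times B$;*

(b) *$Y$ contains two tuples that agree outside $i$ and whose $i$th entries form a pair in $\omega\setminus\sigma$.*

*Then $Y$ meets $\prod_{j\neq i}C_j\times C$.*

**Proof.** Write the tuples of $Y$ as $(x,a)$, where $a$ is the $i$th entry. The subuniverse

$$Q=\{(x,a,b): (x,a)\in Y,\ (x,b)\in Y,\ (a,b)\in\omega\}$$

projects onto each of its coordinate domains. Let $B^+$ be the union of the $\sigma$-classes that meet $B$. By (Z2), $B^+\lll D_i$. Let $Q_0$ be the set of tuples of $Q$ with $a,b\in B^+$. By (Z2) and (Z3), $Q_0\lll Q$.

The set $B/\sigma$ is an affine space. Let $V$ be its space of differences, and define the homomorphism

$$g:Q_0\to V,\qquad g(x,a,b)=b/\sigma-a/\sigma .$$

The projection $F$ of $Q$ onto $(a,b)$ is reflexive, and by (b) it is not contained in $\sigma$. So $\sigma\circ F\circ\sigma\supseteq\sigma^*\supseteq B^2$, which gives $g(Q_0)=V$.

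Now impose restrictions one step at a time. First restrict $a$ along the chain to $B$, then restrict $b$ along the same chain, and then restrict each $x_j$ along a chain to $C_j$. This gives sets $Q_0\supseteq Q_1\supseteq\cdots$, all of which are nonempty by (a). By (Z2) and (Z3), every proper inclusion is a step in $Q$. Since $a$ is restricted before $b$,

$$(x,a,b)\in Q_l\quad\text{implies}\quad(x,a,a)\in Q_l. \tag{5}$$

We show that $g(Q_l)=V$ implies $g(Q_{l+1})=V$. If the step is not dividing, then $Q_{l+1}$ contains a nonempty absorbing subuniverse of $Q_l$. The image of that subuniverse absorbs $V$, and so it equals $V$.

Suppose that the step is dividing, with congruence $\theta$. This congruence is the preimage of a congruence on one coordinate. If that coordinate is $b$, then the congruence contains $\omega$. Thus the two tuples in (5) are always $\theta$-related. Hence, for every class $Z\in Q_l/\theta$, the affine space $g(Z)$ contains $0$ and is a linear subspace. If $Z=c(Z_1,\ldots,Z_r)$ in $Q_l/\theta$, then (4) gives

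$$g(Z)\supseteq g(Z_1)+\cdots+g(Z_r). \tag{6}$$

So the classes for which $g(Z)$ has maximum dimension form an ideal of $Q_l/\theta$. This algebra has no proper ideal, and therefore all $g(Z)$ have the same dimension. By (6) they all coincide. Their union is $V$, and $Q_{l+1}$ is one of the classes. Hence $g(Q_{l+1})=V$.

Finally, consider the classes $a/\sigma$ with $(x,a)\in Y\cap(\prod_{j\ne i}C_j\times B)$. They form an affine subspace of $B/\sigma$. We have shown that its differences fill $V$. So it is all of $B/\sigma$, and it contains the class of $C$. □

**Proof of Theorem 8.** Put $D_j=\mathrm{pr}_jS$. By (Z1) there is a tuple $t$ with $\{t\}\lll S$. By (Z2), for every $j$ there is a chain of steps from $D_j$ to $\{t_j\}$. Let $R$ be as in the theorem, and suppose that $t\notin R$. Note that $t\in H(R)$.

*Locating the failure.* Impose the steps of these chains on $R$ one by one, first for coordinate $1$, then for coordinate $2$, and so on. Let $B\to C$ be the step at which the last tuple disappears, and let $i$ be its coordinate. Then $t_i\in C$, and there is a tuple $u\in R$ with

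$$u_j=t_j\ \text{ for } j<i,\qquad u_i\in B\setminus C .$$

Now undo steps at coordinates $j<i$, always the last remaining step of a chain, for as long as this can be done without a tuple reappearing. Let $J$ be the set of coordinates at which a step remains, and let $B_j\to C_j$ be the last remaining step at $j\in J$. In particular $i\in J$, $B_i=B$ and $C_i=C$.

We have $t_j\in C_j$ for all $j\in J$, so (H1) forces $|J|\geqslant3$. The hypotheses of (Z4) hold for $\mathrm{pr}_JR$. For $j\ne i$ this follows from the construction, and for $j=i$ it is witnessed by $u$.

Suppose that all these steps are binary absorbing. By Lemma 6, each $C_j$ is an ideal of $B_j$. Take two tuples $v,v'\in\mathrm{pr}_JR\cap\prod_jB_j$, each of which leaves $\prod_jC_j$ in one coordinate only, and in different coordinates. Then $c(v,v',\ldots,v')\in\prod_jC_j$, a contradiction. Hence all the steps are linear. Put $\sigma=\sigma_i$.

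*Choosing a cell.* Let $\tau$ be the join of the congruences $\eta_j$ of $R$ for $j\in J$, and let $X$ be the $\tau$-class of $u$. Then $J\subseteq W(\tau)$, and $t_j=u_j\in X_j$ for $j\in J\setminus\{i\}$. So $t_i\in X_i$, and (H2) gives

$$\mathrm{pr}_Jt\in\Gamma(\mathrm{pr}_JX). \tag{7}$$

We claim that for all $a,b\in X_i$ with $(a,b)\in\sigma^*\setminus\sigma$, and all $y^2,\ldots,y^r\in X$,

$$\bigl(c(a,y^2_i,\ldots,y^r_i),\ c(b,y^2_i,\ldots,y^r_i)\bigr)\notin\sigma. \tag{8}$$

Fix $a,b$, and for the moment let the $y^l$ range over all of $R$. Let $j\in J\setminus\{i\}$, and let $\delta$ be the bridge from $\sigma$ to $\sigma_j$ given by (Z4). Its projection onto the first two coordinates contains $\sigma^*$. So $\delta$ contains a tuple $(a,b,a',b')$. Apply $c$ to this tuple and the tuples $(y_i^l,y_i^l,y_j^l,y_j^l)$. By (3), statement (8) is equivalent to

$$\bigl(c(a',y^2_j,\ldots,y^r_j),\ c(b',y^2_j,\ldots,y^r_j)\bigr)\notin\sigma_j .$$

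Hence the truth of (8) does not change when some $y^l$ is replaced by an $\eta_j$-related tuple. The same is obvious for $\eta_i$. So the truth of (8) depends only on the $\tau$-classes of the $y^l$. We may therefore take all $y^l$ equal to a tuple of $X$ with $i$th entry $a$. Then, by (4), the two elements in (8) differ modulo $\sigma$ by $r^{-1}(b/\sigma-a/\sigma)\neq0$. This proves the claim.

*The contradiction.* By (7) and Lemma 11, there is a composition $q$ of $\mathrm{pr}_JX$-translations with $q(\mathrm{pr}_Jt)\in\mathrm{pr}_JX$. Also $q(\mathrm{pr}_Ju)\in\mathrm{pr}_JX$. These two tuples agree outside $i$.

Define $\omega$ as in Lemma 13. Since $t_i\in C$ and $u_i\in B\setminus C$, the pair $(t_i,u_i)$ lies in

$$(X_i^2\cap\omega\cap\sigma^*)\setminus\sigma .$$

Every translation in $q$ preserves this set, because $X_i$ is a subuniverse, $\omega$ and $\sigma^*$ are congruences, and (8) holds. So our two tuples satisfy assumption (b) of Lemma 13 for $Y=\mathrm{pr}_JR$. Assumption (a) is witnessed by $u$. By Lemma 13, $\mathrm{pr}_JR$ meets $\prod_jC_j$. This contradicts the choice of the $C_j$. □

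## 5. Negative results

For $m=2$, two parties who hold $R_1$ and $R_2$ can simulate any questioning algorithm with one bit per question, using public coins. We use two known lower bounds for randomized protocols with bounded error.

- Deciding whether two subsets of an $h$-element set intersect requires $\Omega(h)$ bits (Kalyanasundaram and Schnitger [16]).
- Let $p$ be a fixed prime, and let the parties hold matrices $M_1,M_2\in\mathbb F_p^{h\times h}$. Deciding whether $M_1+M_2$ is singular requires $\Omega(h^2)$ bits (Sun and Wang [19]).

An instance over a factor of $\mathbf A$ lifts, by taking preimages, to an equivalent instance over $\mathbf A$. So it suffices to prove each lower bound for a factor.

**Proof of the lower bounds in Theorem 1.** *Proof for* (T1): Fix distinct elements $a_1,a_2\in A$. A party who holds $I_k\subseteq\{1,\ldots,n\}$ uses the constraint "$x_j=a_k$ for all $j\in I_k$". This is a subuniverse by idempotence. The instance is feasible exactly if $I_1\cap I_2=\emptyset$.

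*Proof for* (T2): If $\mathbf A$ does not have bounded width, then it has a factor $B$ whose operations are sums of endomorphisms of an abelian group. Let the prime $p$ divide $|B|$, let $V=\{v\in B:pv=0\}$, and fix $v_0\in V\setminus\{0\}$. Put $h=\lfloor n/2\rfloor$. For $b\in\mathbb F_p^h$, define

$$R_1=\{(x,y)\in V^{2h}:y=M_1x\},\qquad R_2=\{(x,y)\in V^{2h}:y=bv_0-M_2x\}.$$

Both sets are subuniverses. They intersect exactly if $b$ lies in the column space of $M_1+M_2$. For a uniformly random $b$, this has probability $1$ if the matrix is nonsingular, and probability at most $1/2$ otherwise. So a constant number of feasibility tests decides singularity with bounded error.

*Proof for* (T3): If $\mathbf A$ is not Taylor, then it has a factor $\{0,1\}$ on which all operations are projections. Every subset of $\{0,1\}^n$ is a subuniverse. Feasibility is thus the intersection problem on a set of $2^n$ elements. □

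This completes the proof of Theorem 1.

## 6. Application: minimal infeasible systems

An infeasible instance is *minimal* if it becomes feasible when any one constraint is deleted. The largest size of such an instance is the Helly number of the family of subuniverses of $\mathbf A^n$. Counting the constraints gives no useful bound on it, as Example 2 shows.

**Corollary 14.** *Let $\mathbf A$ be a fixed finite idempotent algebra. If $\mathbf A$ is Taylor, then every minimal infeasible instance on $n$ variables has $O(n^2)$ constraints, whatever their arities. Otherwise there are minimal infeasible instances with $2^n$ constraints.*

**Proof.** Run the algorithm in Fig. 2 on an infeasible instance. Keep the constraints whose oracles made a report, and the constraint that was found empty in line 3, if any. By Lemma 10, we keep $O(n^2)$ constraints. The first paragraph of the proof of Lemma 9 applies to the solutions of this subsystem, so the subsystem is infeasible.

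If $\mathbf A$ is not Taylor, use the factor $\{0,1\}$ from Section 5, and take the complements of the $2^n$ single points of $\{0,1\}^n$. □

## 7. Application: graph homomorphisms

Let $H$ be a fixed digraph with at least two vertices. We assume that $H$ is a *core*, that is, all its endomorphisms are automorphisms. A *polymorphism* of $H$ is a homomorphism from a direct power of $H$ to $H$. Let $\mathbf A_H$ be the algebra of the idempotent polymorphisms.

In the *split $H$-coloring problem*, two parties hold digraphs $G_1$ and $G_2$ of arbitrary size. Each party has placed the labels $1,\ldots,n$ on vertices of its digraph, and a vertex may carry several labels. Vertices with a common label are identified. The parties must decide whether the resulting digraph has a homomorphism to $H$.

**Corollary 15.** *For a fixed core $H$ with at least two vertices, the deterministic and the randomized communication complexity of split $H$-coloring lie*

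- *between $\Omega(n)$ and $O(n\log^2n)$, if $\mathbf A_H$ has bounded width;*
- *between $\Omega(n^2)$ and $O(n^2\log n)$, if $\mathbf A_H$ is Taylor and does not have bounded width;*
- *between $\Omega(2^n)$ and $O(|V(H)|^n)$, otherwise.*

**Proof.** Let $R_k$ be the set of colorings of the labels that extend to a homomorphism from $G_k$ to $H$. This is a subuniverse of $\mathbf A_H^n$, and the answer is yes exactly if $R_1\cap R_2\neq\emptyset$. The first two upper bounds follow from Theorem 1. For the third, one party sends all of $R_1$.

Conversely, let a party hold a nonempty subuniverse $R=\{x^1,\ldots,x^h\}$. It builds the digraph $H^h$ and places label $j$ on the vertex $(x^1_j,\ldots,x^h_j)$. It also places $|V(H)|$ further labels on the constant tuples.

A common tuple of the two subuniverses gives a homomorphism of the glued digraph, by projections. Now take any homomorphism of the glued digraph. On the constant tuples it induces an automorphism of $H$. After composing with the inverse of this automorphism, it is an idempotent polymorphism on each side. Its values on the labels $1,\ldots,n$ then lie in both subuniverses. So the lower bounds of Theorem 1 carry over. □

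The first case includes all cores with an $\underline X$-numbering in the sense of Gutjahr, Welzl and Woeginger [10], since for these the minimum is a polymorphism.
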